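# Odd Clique Minors Determine the Gap of the Triplet Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

For MAP inference in a binary pairwise model, the LP relaxation on the triplet-consistent polytope is known to be tight if the uprooted model is 2-almost balanced or, more generally, has no odd-$K_5$ minor. We extend these results to every sign pattern. The worst-case ratio between the minimum frustration and its LP bound is $\Theta(\log h)$, where $h$ is the order of the largest odd clique minor of the uprooted model. Both bounds hold for each signed graph individually, with absolute constants. A polynomial-time rounding method achieves the upper bound without knowing $h$. We also prove exact tightness for every $k$-almost balanced uprooted model whose MAP configuration is stable under perturbations by a factor $1+O\big(\sqrt{\log(h-3)\log k}\big)$. At $k=2$ this factor is 1, so that no stability assumption is needed.

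## 1. Introduction

Finding a most probable (MAP) configuration of an undirected graphical model is NP-hard, and linear programming (LP) relaxations are a standard way to proceed. For binary pairwise models, the relaxation LP+TRI on the triplet-consistent polytope has a special place. Weller (2016a, Theorems 3 and 4) showed that its value depends only on the *uprooted* model $M^+$, in which singleton potentials are replaced by edges to an extra variable. He deduced that LP+TRI is tight whenever $M^+$ can be made balanced by deleting two variables. Using a theorem of Guenin (2001), Weller (2016b) then showed that a sign pattern guarantees tightness iff it has no odd-$K_5$ minor.

This characterization gives no guarantee once such a minor is present, as it may be for a mixed grid with singleton potentials. Here we give guarantees for all models. The *frustration* of a configuration is the total strength of the edges whose preference it violates. For the signed graph $G$ of $M^+$, let $\rho(G)$ be the worst ratio, over all edge strengths, between the minimum frustration and its LP+TRI bound. Let $h$ be the order of the largest odd clique minor of $G$, rounded up to 4 if it is smaller. We obtain the following.

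- For absolute constants $c_1,c_2>0$ and every $G$,
$$1+c_1\log(h-3)\;\le\;\rho(G)\;\le\;1+c_2\log(h-3).$$
The earlier tightness theorems are the case $h=4$.
- A configuration within a factor $O(\log h)$ of the LP bound can be found in polynomial time. The polynomial does not depend on $h$.
- If $M^+$ can be made balanced by deleting $k$ variables, then LP+TRI is exactly tight provided a MAP configuration survives perturbations of the potentials by a factor $1+O\big(\sqrt{\log(h-3)\log k}\big)$. This factor has the optimal order whenever $k$ is at most polynomial in $h$.

**Contributions.** Definitions are in §2. In §3, we decompose a model into parts that either exclude a clique minor or are nearly balanced. The main new step is in §4: the nearly balanced parts may have arbitrary metrics, yet those metrics can be bypassed with a loss that does not accumulate along the decomposition. The three theorems are stated in §5. Proofs not given in the text are in the Appendix.

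**Related Work.** Rowland and Weller (2017) extended uprooting to higher-order potentials and showed that TRI is unique in being universally rooted. Minimizing frustration is the Min UnCut problem, for which the LP ratio is $O(\log n)$ (Garg et al., 1996), while a stronger semidefinite relaxation achieves $O(\sqrt{\log n})$ (Agarwal et al., 2005). Alev and Lau (2017) bounded the LP ratio by $O(r)$ when the *unsigned* graph has no $K_r$ minor. With the decompositions of Conroy and Filtser (2025), their argument gives $O(\log r)$. Our upper bound contains both of these LP bounds, and $n$ and $r$ may be arbitrarily large while $h$ stays fixed. We know of no earlier bound depending on $h$ alone for any $h\ge5$. Earlier work on stability is discussed in §5.3.

## 2. Preliminaries

A model $M$ on $n$ binary variables has score $\sum_i\theta_ix_i-\frac12\sum_{(i,j)}W_{ij}\mathbb 1[x_i\ne x_j]$. Its uprooted model $M^+$ has one more variable $X_0$, additional edges with $W_{0i}=-2\theta_i$, and no singleton potentials. Clamping $X_i=0$ gives the rerooting $M_i$, with $M_0=M$.

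Let $G=(V,E,\sigma)$ be the signed graph of $M^+$. Its edges are the pairs with $W_e\neq0$. Edge $e$ has weight $w_e=|W_e|/2$ and sign $\sigma_e=\operatorname{sign}W_e$. It is *attractive* if $\sigma_e=1$ and *repulsive* otherwise. We write configurations as maps $s:V\to\{\pm1\}$. An edge $uv$ is *satisfied* if $s(u)s(v)=\sigma_{uv}$ and *violated* otherwise. The frustration $F(s)$ is the weight of the violated edges, and $F^*=\min_sF(s)$. The score of $s$ equals the total repulsive weight minus $F(s)$.

### 2.1. The Triplet Polytope

Let MET be the set of $\mu\in[0,1]^{\binom V2}$ such that, for all distinct $u,v,z$,
$$\mu_{uv}\le\mu_{uz}+\mu_{zv},\qquad \mu_{uv}+\mu_{uz}+\mu_{zv}\le2 .$$
Put $\mu_{vv}=0$. Let $\ell_e(\mu)=\mu_e$ for attractive $e$ and $\ell_e(\mu)=1-\mu_e$ for repulsive $e$, and define
$$F_{\rm TRI}=\min_{\mu\in\rm MET}\sum_ew_e\ell_e(\mu).$$
For every rerooting there is a score-preserving bijection between TRI and MET (Weller, 2016a, §8). Thus the LP+TRI optimum is the total repulsive weight minus $F_{\rm TRI}$, and tightness means $F^*=F_{\rm TRI}$.

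Let $\rho(G)$ be the least $\rho\ge1$ such that $F^*\le\rho F_{\rm TRI}$ for all positive weights on $G$. By continuity, the inequality then holds for nonnegative weights too.

The sign of a walk is the product of its edge signs. A negative cycle is *frustrated*. Call edge lengths $\ell\ge0$ *feasible* if every frustrated cycle has length at least 1. Every negative closed walk then has length at least 1, since it contains a frustrated cycle. We use the following standard description (cf. Barahona and Mahjoub, 1986), proved in §7.

**Lemma 1.** *The lengths $\ell(\mu)$ are feasible for every $\mu\in\rm MET$, and $F_{\rm TRI}=\min\{\sum_ew_e\ell_e:\ell\text{ feasible}\}$.*

### 2.2. Balance and Odd Minors

*Flipping* a set of vertices reverses the signs of the edges leaving it. This preserves $F^*$ and $F_{\rm TRI}$. A signed graph is *balanced* if some configuration satisfies every edge or, equivalently, if it has no frustrated cycle. It is *$k$-almost balanced* if deleting at most $k$ vertices makes it balanced.

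An *odd-$K_t$ minor* consists of $t$ disjoint trees and one joining edge for each pair of trees, such that after some flipping all tree edges are attractive and all joining edges are repulsive. Define
$$h(G)=\min\{t\ge4:\ G\text{ has no odd-}K_{t+1}\text{ minor}\}.$$
Any three of the trees, with their joining edges, contain a frustrated cycle. Hence, for $k\ge2$,
$$G\text{ is }k\text{-almost balanced}\quad\Longrightarrow\quad h(G)\le k+2. \tag{1}$$

**Notation.** A *model* of a graph $H$ in a graph $G$ is a family of disjoint connected *branch sets*, one for each vertex of $H$, with an edge between two of them whenever the corresponding vertices are adjacent. A $K_p$ model is *rooted* at a $p$-set $Z$ if each branch set contains one vertex of $Z$. If a graph has a $K_m$ model with $m\ge3$, then exactly one of its blocks meets more than one branch set. This block is 2-connected and meets them all, and we call it the *main block*. We write $N(D)$ for the set of vertices outside $D$ with a neighbor in $D$.

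### 2.3. Earlier Results That We Use

**Theorem A** (Guenin, 2001). *If a signed graph has no odd-$K_5$ minor, then its polyhedron of feasible lengths has only 0/1 vertices.*

**Theorem B** (Geelen et al., 2009). *There is an integer $\kappa(t)=O(t\sqrt{\log t})$, which we may take larger than $16t$, with the following property. Suppose that a graph has a $K_{\kappa(t)}$ model, and has no odd-$K_t$ minor when all its edges are regarded as repulsive. Then there is a set $Y$ of fewer than $8t$ vertices such that, after deleting $Y$, the main block of the branch sets avoiding $Y$ is bipartite.*

**Theorem C** (Conroy and Filtser, 2025, Theorem 5). *Let $H$ be a graph with edge lengths and no $K_r$ minor, and let $\Delta>0$. There is a family of vertex sets, each of diameter at most $\Delta$ in the path metric of $H$, such that every ball of radius $\Delta/9$ lies in one of the sets and every vertex lies in $O(r^4)$ of them.*

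Zero lengths are harmless in Theorem C, since those edges may be contracted first.

## 3. Decomposing a Model

Consider a rooted tree-decomposition of $G$ with bags $V_\tau$. Let $S_\tau$ be the intersection of $V_\tau$ with its parent bag, with $S_\tau=\emptyset$ at the root. The *torso* at $\tau$ is obtained from $G[V_\tau]$ by making $S_\tau$ a clique, and likewise $S_{\tau'}$ for each child $\tau'$.

**Lemma 2.** *Let $G$ have no odd-$K_t$ minor, where $t\ge4$, and put $\kappa=\kappa(t)$. Then $G$ has a rooted tree-decomposition in which each node $\tau$ is assigned one of two types.*

- *Sparse: the torso at $\tau$ has no $K_{4\kappa}$ minor.*
- *Nearly balanced: $V_\tau$ is partitioned into $A_\tau$ and $B_\tau$, where $S_\tau\subseteq A_\tau$, $|A_\tau|<2\kappa$, the graph $G[B_\tau]$ is balanced, and $|S_{\tau'}\cap B_\tau|\le1$ for every child $\tau'$.*

Decompositions of this form are due to Demaine et al. (2010); see also Tazari (2012). We need a signed version with bounds polynomial in $t$, so we give a proof in §8.

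Let $I_\tau$ be the set of vertices that appear only in bags of the subtree rooted at $\tau$. We use two standard properties of tree-decompositions:
$$N(I_\tau)\subseteq S_\tau,\qquad I_\tau=(V_\tau\setminus S_\tau)\cup\bigcup_{\tau'\text{ child of }\tau}I_{\tau'}. \tag{2}$$

## 4. Covering and Embedding a Model

In this section, $G$ has no odd-$K_t$ minor, where $t\ge4$. We fix feasible lengths $\ell$, write $d$ for their shortest-path distance, and put $\varepsilon=1/200$.

### 4.1. Covering by Local Configurations

A nearly balanced bag may contain a large expander, so $G$ need not have a cover as in Theorem C. We therefore allow sets of large diameter, provided that each carries a suitable configuration.

**Lemma 3.** *If $G$ is connected, there is a family of sets $C\subseteq V$, each with a map $s_C:C\to\{\pm1\}$, such that:*

1. *every $d$-ball of radius $\varepsilon$ lies in some $C$;*
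2. *every vertex lies in at most $q$ of the sets, where $q=O(\kappa(t)^4)$;*
3. *if an edge $uv$ has both ends in $C$, then either $s_C$ satisfies it, or there is a $u$–$v$ walk of sign $s_C(u)s_C(v)$ and length at most $0.9$.*

*Proof.* Take the decomposition of Lemma 2. For each nearly balanced node, define
$$R_\tau=\{b\in B_\tau:d(b,A_\tau)>4\varepsilon\},\qquad C_\tau=\{v\in V:d(v,R_\tau)\le2\varepsilon\}.$$
Let $R=\bigcup_\tau R_\tau$. Any $\varepsilon$-ball that meets $R$ lies in some $C_\tau$. We first check these sets, and then cover the remaining balls.

*Step 1: the sets $C_\tau$ are disjoint.* Suppose $b\in R_\tau$ and $b'\in R_\nu$ satisfy $d(b,b')\le4\varepsilon$. A shortest path between them starts in $I_\tau$ and avoids $A_\tau\supseteq S_\tau$. By (2), $b'\in I_\tau$, so $\nu$ lies in the subtree rooted at $\tau$. By symmetry, $\nu=\tau$.

*Step 2: a configuration on $C_\tau$.* Let $s_\tau$ satisfy every edge of $G[B_\tau]$. For $v\in C_\tau$, take a shortest path from $v$ to $R_\tau$. It avoids $A_\tau$, and so lies in $I_\tau\setminus A_\tau$. Stop it at its first vertex $b(v)$ in $B_\tau$, and call the resulting path $P_v$. Set
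$$s_{C_\tau}(v)=\operatorname{sign}(P_v)\,s_\tau(b(v)).$$
If $v\in B_\tau$, then $b(v)=v$. Otherwise $v\in I_{\tau'}$ for some child $\tau'$, and by (2), $b(v)$ is the unique vertex of $S_{\tau'}\cap B_\tau$.

Let $uv$ be an edge inside $C_\tau$. If both ends are in $B_\tau$, it is satisfied. Otherwise, say $u\in I_{\tau'}$. Then $v\in I_{\tau'}\cup(S_{\tau'}\cap B_\tau)$, so $b(u)=b(v)$. Joining $P_u$ and $P_v$ gives a walk of the required sign and of length at most $4\varepsilon$. Thus property 3 holds for $C_\tau$.

*Step 3: an auxiliary graph.* At a sparse node, let $H_\tau$ be the torso. At a nearly balanced node, let $H_\tau$ be the graph on $V_\tau$ consisting of all pairs with at least one end in $A_\tau$. Let $H=\bigcup_\tau H_\tau$, and give each edge $uv$ of $H$ the length $d(u,v)$. Its path metric satisfies $d_H\ge d$.

At a nearly balanced node, $A_\tau$ is a vertex cover of $H_\tau$, so clique minors of $H_\tau$ have order at most $|A_\tau|+1\le2\kappa$. Each set $S_\tau$ is a clique both in $H_\tau$ and in the graph at the parent node. Hence $H$ is obtained by gluing $K_{4\kappa}$-minor-free graphs along cliques, and has no $K_{4\kappa}$ minor.

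For $u,v\in V_\tau$, we have $d_H(u,v)=d(u,v)$ in each of the following cases.

- The node $\tau$ is sparse. Indeed, split a shortest $u$–$v$ path in $G$ at its visits to $V_\tau$. The ends of each piece are adjacent in the torso.
- The node $\tau$ is nearly balanced, and $u$ or $v$ lies in $A_\tau$.

In the remaining case, $u,v\in B_\tau$. If $u\notin R$, then passing through a vertex of $A_\tau$ nearest to $u$ gives
$$d_H(u,v)\le d(u,v)+8\varepsilon. \tag{3}$$

*Step 4: the loss in (3) occurs at most once.* Suppose that the $\varepsilon$-ball about $v$ avoids $R$, and let $u$ lie in this ball. A shortest path from $v$ to $u$ stays in the ball. Let $\tau_0,\dots,\tau_m$ be a path in the decomposition tree from a bag containing $v$ to a bag containing $u$. By the separation property of tree-decompositions, we may choose vertices
$$v=p_0,\ p_1,\ \dots,\ p_{m+1}=u$$
in order along the shortest path, possibly with repetition, such that $p_i\in V_{\tau_{i-1}}\cap V_{\tau_i}$ for $1\le i\le m$.

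Both $p_i$ and $p_{i+1}$ lie in $V_{\tau_i}$. Unless $\tau_i$ is the node of the tree path nearest the root, its parent is $\tau_{i-1}$ or $\tau_{i+1}$. One of $p_i,p_{i+1}$ then lies in $S_{\tau_i}$, so $d_H(p_i,p_{i+1})=d(p_i,p_{i+1})$. At the one exceptional node, the loss is at most $8\varepsilon$ by (3). Therefore $d_H(v,u)\le9\varepsilon$.

*Step 5: the remaining sets.* Apply Theorem C to $H$ with $\Delta=81\varepsilon$. By Step 4, each $\varepsilon$-ball of $d$ that avoids $R$ lies in one of the resulting sets. In each such set $C$, fix a vertex $z$. Let $s_C(v)$ be the sign of a chosen shortest $z$–$v$ path in $G$. Since $d\le d_H$, any $u,v\in C$ are joined by a walk of sign $s_C(u)s_C(v)$ and length at most $162\varepsilon<0.9$. These sets, together with the disjoint sets $C_\tau$, have all three properties. □

### 4.2. From a Cover to Unit Vectors

We next combine the local configurations using exponential weights. This is a Euclidean counterpart of Conroy and Filtser's passage from sparse covers to padded decompositions.

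**Lemma 4.** *There are a number $1\le L=O(\log t)$ and Euclidean unit vectors $f(v)$, $v\in V$, such that for every edge $uv$:*

*(a) $\|f(u)-\sigma_{uv}f(v)\|\le L\,\ell_{uv}$;*

*(b) if $d(u,v)\ge1$, then $\sigma_{uv}\langle f(u),f(v)\rangle\ge0$.*

*The number $L$ depends only on $t$.*

*Proof.* Treating components separately, assume that $G$ is connected, and take the family from Lemma 3. Define
$$y_C(v)=s_C(v)\min\{\varepsilon,\,d(v,V\setminus C)\}\quad\text{for }v\in C,$$
and $y_C(v)=0$ otherwise. Here $d(v,\emptyset)=\infty$. Choose $\lambda>0$ with $\sinh^2(\lambda\varepsilon)=2q$, and set
$$g(v)=\big(\sinh(\lambda y_C(v))\big)_C,\qquad f(v)=\frac{g(v)}{\|g(v)\|},\qquad L=3\lambda .$$
Then $L=O(\log t)$. Property 1 gives $\|g(v)\|^2\ge2q$ for all $v$.

If $d(u,v)\ge1$, property 3 shows that $s_C$ satisfies $uv$ for every $C$ containing both ends. This proves (b).

For (a), the case $\ell_{uv}>\varepsilon$ is immediate, because $L\varepsilon>2$. Suppose $\ell_{uv}\le\varepsilon$. If $C$ contains both ends, then $s_C$ satisfies $uv$, as otherwise property 3 gives a negative closed walk of length less than 1. If $C$ contains only one end, then that end is within $\ell_{uv}$ of $V\setminus C$. In all cases,
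$$|y_C(u)-\sigma_{uv}y_C(v)|\le\ell_{uv}.$$
Convexity of $\cosh$ gives $|\sinh a-\sinh b|\le|a-b|(\cosh a+\cosh b)/2$, and hence
$$(\sinh a-\sinh b)^2\le(a-b)^2\left(1+\tfrac12\sinh^2a+\tfrac12\sinh^2b\right).$$
Sum this over the at most $2q$ sets containing $u$ or $v$. Writing $m=\max\{\|g(u)\|,\|g(v)\|\}$, we obtain
$$\|g(u)-\sigma_{uv}g(v)\|^2\le\lambda^2\ell_{uv}^2(2q+m^2)\le2\lambda^2\ell_{uv}^2m^2 .$$
For nonzero vectors $a,b$, we have $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\max\{\|a\|,\|b\|\}$. Since $2\sqrt2<3$, (a) follows. □

## 5. Implications for the Triplet Relaxation

The results below depend only on $M^+$, so each holds for $M$ and for all its rerootings. See §9 for the proofs.

### 5.1. The Gap for Every Sign Pattern

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ such that every signed graph $G$, with $h=h(G)$, satisfies*
$$1+c_1\log(h-3)\le\rho(G)\le1+c_2\log(h-3).$$
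*In particular, if $M^+$ is $k$-almost balanced with $k\ge2$, then $F^*\le\big(1+c_2\log(k-1)\big)F_{\rm TRI}$.*

The case $h=4$ is Guenin's theorem, and the lower bound uses the classical construction of graphs with large girth. The new content is the matching upper bound for all $h\ge5$.

### 5.2. MAP Inference

The vectors of Lemma 4(a) can be sought directly by semidefinite programming. An algorithm therefore does not need to find any minor, decomposition or cover.

**Theorem 6.** *There is a randomized polynomial-time algorithm that, given any binary pairwise model with rational potentials, returns a configuration $s$ with $\mathbb E F(s)=O(\log h(G))\,F_{\rm TRI}$. It is not given $h(G)$.*

### 5.3. Exact Tightness

For $\gamma\ge1$, call a configuration of $M^+$ *$\gamma$-stable* if, across every cut of $G$, its satisfied edges weigh at least $\gamma$ times as much as its violated edges. Equivalently, it remains a MAP configuration whenever each weight is multiplied by its own factor in $[1,\gamma]$. This is the notion of Bilu and Linial (2012), without their uniqueness requirement. Every MAP configuration is 1-stable.

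**Theorem 7.** *There is an absolute constant $c_3$ with the following property. Let $G$ be $k$-almost balanced with $k\ge2$, and let $h=h(G)$.*

*(i) LP+TRI is tight whenever $M^+$ has a $\gamma$-stable configuration with*
$$\gamma\ge1+c_3\sqrt{\log(h-3)\,\log k}.$$
*In particular, $\gamma\ge1+2c_3\log(k-1)$ suffices.*

*(ii) For every $1\le\gamma<\rho(G)$, there are positive weights on $G$ for which a $\gamma$-stable configuration exists and LP+TRI is not tight.*

Taking $k=2$ gives Theorem 4 of Weller (2016a). By (ii) and Theorem 5, the threshold in (i) has the right order whenever $k\le h^{O(1)}$.

Deducing tightness on stable instances from a metric embedding is an idea of Makarychev et al. (2014), who applied it to a semidefinite relaxation. For LP+TRI, known flow-cut bounds give the following thresholds:

- $O(\log n)$ in general (Linial et al., 1995);
- $O(\log k^*)$ if $k^*$ vertices cover all violated edges (Günlük, 2007);
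- $O(\sqrt{\log r\log n})$ if $G$ has no $K_r$ minor (Krauthgamer et al., 2005, with Conroy and Filtser, 2025).

Part (i) implies all three, since one may take $k\le k^*$. For unsigned graphs of bounded treewidth, a recent preprint (OpenAI, 2026) yields a constant threshold. That result is incomparable with ours, and we do not use it.

### 5.4. Remarks

**Arbitrary singleton potentials.** Adding $X_0$ raises $h$ by at most 1. Thus the signed graph of $M$ itself controls the gap, whatever the singleton potentials. For example, suppose each block of $M$ is planar or 2-almost balanced. Then $h(G)\le5$, so the ratio is bounded by an absolute constant. Such models can have arbitrarily large cliques and arbitrarily many disjoint frustrated cycles. Exact MAP inference for them is NP-hard (Barahona, 1982).

**Packing frustrated cycles.** By Lemma 1 and LP duality, $F_{\rm TRI}$ is the largest value of a fractional packing of frustrated cycles with edge capacities $w$. Theorem 5 therefore gives a packing of value $\Omega(F^*/\log h)$ in every weighted signed graph.

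## 6. Conclusion

We have shown that the largest odd clique minor of an uprooted model determines the worst-case ratio of LP+TRI up to a constant factor. In particular, a family of sign patterns has bounded ratio iff its odd clique minors have bounded order. The same embedding gives a rounding algorithm and an exact tightness condition.

We have not optimized the constants. For exact tightness, a factor $O(\sqrt{\log k/\log h})$ remains between our upper and lower bounds, and it would be interesting to determine the threshold when $k$ is much larger than $h$.

---

# APPENDIX: SUPPLEMENTARY MATERIAL

This Appendix contains:

- in §7, the proof of Lemma 1;
- in §8, the construction of the decomposition in Lemma 2;
- in §9, the proofs of Theorems 5, 6 and 7.

## 7. The polytope and feasible lengths

*Proof of Lemma 1.* Let $\mu\in\rm MET$ and fix $u$. The constraints give
$$|\mu_{uv}-\mu_{uz}|\le\mu_{vz},\qquad|\mu_{uv}+\mu_{uz}-1|\le1-\mu_{vz}.$$
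Along a walk from $u$, track $\mu_{uv}-\frac12$ multiplied by the sign of the walk so far, where $v$ is the current vertex. This quantity changes by at most $\ell_e(\mu)$ across edge $e$. Around a frustrated cycle it moves from $-\frac12$ to $\frac12$. Hence $\ell(\mu)$ is feasible.

Conversely, let $\ell$ be feasible. Form a graph on $V\times\{\pm1\}$ by joining $(u,a)$ to $(v,\sigma_{uv}a)$ with length $\ell_{uv}$, for each edge $uv$ and each $a=\pm1$. Let $\delta$ be its path distance, and write $-(v,a)=(v,-a)$. Feasibility gives $\delta(x,-x)\ge1$. Define
$$m(x,y)=\tfrac12-\big(\tfrac12-\delta(x,y)\big)_++\big(\tfrac12-\delta(x,-y)\big)_+ .$$
Since $\delta(x,y)+\delta(x,-y)\ge1$, at most one bracket is nonzero, and $0\le m\le\min\{1,\delta\}$. Also, $m$ is symmetric, $m(x,-y)=1-m(x,y)$, and $m=\delta$ wherever $m<\frac12$.

We check that $m(x,z)\le m(x,y)+m(y,z)$. If both terms on the right are at least $\frac12$, this follows from $m\le1$. If both are less than $\frac12$, it follows from $m\le\delta$. Otherwise, by symmetry, $m(x,y)<\frac12\le m(y,z)$, and
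$$m(x,z)\le\tfrac12+\big(\tfrac12-\delta(x,-z)\big)_+\le\tfrac12+\big(\tfrac12-\delta(y,-z)\big)_++\delta(x,y)=m(y,z)+m(x,y).$$

Set $\mu_{uv}=m((u,1),(v,1))$. The triangle inequalities through $(z,1)$ and through $(z,-1)$ give the two MET constraints. Finally, $\ell_{uv}(\mu)=m((u,1),(v,\sigma_{uv}))\le\ell_{uv}$ for every edge. □

## 8. Details of the decomposition

### 8.1. A large clique model lies in a balanced block

**Lemma 8.** *Let a signed graph $G$ have a $K_{\kappa(t)}$ model and no odd-$K_t$ minor, where $t\ge4$. There is a set $Y$ with $|Y|<8t$ such that, in $G-Y$, the main block of the branch sets avoiding $Y$ is balanced.*

*Proof.* Form $G^\circ$ by subdividing each attractive edge once and making all edges repulsive. Frustrated cycles of $G$ correspond to odd cycles of $G^\circ$.

The graph $G^\circ$ has no odd-$K_t$ minor. Indeed, a subdividing vertex has degree $2<t-1$, so it cannot be a whole tree of such a minor. It is therefore unused or incident with a tree edge, and in either case it can be suppressed, replacing its two repulsive edges by the original attractive edge. This would give an odd-$K_t$ minor in $G$.

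Let $\pi$ fix $V$ and send each subdividing vertex to one end of its edge. The preimages under $\pi$ of the branch sets form a clique model in $G^\circ$. Take $Y^\circ$ from Theorem B, and let $Y=\pi(Y^\circ)$. Let $U$ be the main block in $G-Y$. Its subdivision is 2-connected, avoids $Y^\circ$, and meets at least two branch sets that avoid $Y^\circ$. It therefore lies in the main block of $G^\circ-Y^\circ$, which is bipartite. Hence $U$ is balanced. □

### 8.2. Rooted clique models

A *separation* $(P,Q)$ of a graph is a pair of sets covering its vertices, with no edge between $P\setminus Q$ and $Q\setminus P$. Its order is $|P\cap Q|$. Given a set $S$ and a clique model, call a separation *relevant* if $S\subseteq P$ and $Q\setminus P$ contains a branch set. Let $H^S$ denote $H$ with $S$ made a clique.

The next lemma is essentially due to Robertson and Seymour (1995); see also Erde and Weißauer (2019). We include a proof for completeness.

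**Lemma 9.** *Let $|S|=p$, and suppose that $H^S$ has a $K_m$ model with $m\ge2p$. If every relevant separation of $H$ has order at least $p$, then $H$ has a $K_p$ model rooted at $S$.*

*Proof.* We use induction on $|V(H)|$. Deleting edges inside $S$ preserves the hypotheses, so assume that $S$ is independent.

Suppose that some relevant separation $(P,Q)$ of order $p$ has $P\ne S$. Then $Q\ne V(H)$. Put $S'=P\cap Q$. Every branch set meets $Q$, and those avoiding $S'$ lie in $Q\setminus P$. Their intersections with $Q$ therefore form a $K_m$ model in $H[Q]^{S'}$. A relevant separation $(P',Q')$ for this model and $S'$ gives a relevant separation $(P\cup P',Q')$ of $H$ of the same order. By induction, $H[Q]$ has a $K_p$ model rooted at $S'$. By Menger's theorem, $H[P]$ has $p$ disjoint $S$–$S'$ paths, since a smaller separator would give a relevant separation of order less than $p$. These paths extend the model to one rooted at $S$.

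Now suppose that there is no such separation. If an edge $e$ lies inside a branch set, or has an end in no branch set, contract it. The clique model survives, and $S$ still has $p$ vertices. A relevant separation of order less than $p$ in $H/e$ would lift to one of order exactly $p$ in $H$, with both ends of $e$ in $P\cap Q$. Since $S$ is independent, we would have $P\ne S$, which is excluded. So induction applies to $H/e$.

If there is no such edge, every branch set avoiding $S$ is a single vertex. These vertices form a clique $K$ with $|K|\ge p$. A separation of order less than $p$ between $S$ and $K$ would be relevant. Hence there are $p$ disjoint $S$–$K$ paths, and they form the required model. □

### 8.3. Building the decomposition

The recursion follows the approach used by Grohe and Marx (2015) for topological minors.

*Proof of Lemma 2.* We prove a stronger statement by induction on $|V|$. For any $Z_0\subseteq V$ with $|Z_0|<\kappa$, there is a decomposition whose root bag contains $Z_0$, and which has the stated properties with $S_{\rm root}=Z_0$.

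If $|V|\le\kappa$, one sparse bag suffices. Otherwise, extend $Z_0$ to a set $Z$ of size $\kappa$. We shall choose a root bag $V_0\supseteq Z$ such that every component $D$ of $G-V_0$ has $|N(D)|<\kappa$. The graph $G[D\cup N(D)]$ then misses a vertex of $Z$. We decompose it by induction, with prescribed set $N(D)$, and attach the result below the root. It remains to choose $V_0$ and check its type.

*Case 1: $G$ has a $K_\kappa$ model rooted at $Z$.* Take $Y$ and the balanced block $U$ from Lemma 8. Set
$$A_{\rm root}=Y\cup Z,\qquad B_{\rm root}=V(U)\setminus Z,\qquad V_0=A_{\rm root}\cup B_{\rm root}.$$
A component $D$ of $G-V_0$ lies in a component $D'$ of $G-Y-V(U)$. Since $U$ is a block of $G-Y$, the set $N(D')\cap V(U)$ has at most one vertex. Any branch set rooted in $D'$ contains that vertex or meets $Y$, because every branch set avoiding $Y$ meets $U$. Thus $|Z\cap D'|\le|Y|+1$. Moreover,
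$$N(D)\subseteq Y\cup\big(N(D')\cap V(U)\big)\cup(Z\cap D').$$
It follows that $|N(D)|\le2|Y|+2\le16t<\kappa$ and $|N(D)\cap B_{\rm root}|\le1$. The root is nearly balanced.

*Case 2: $G$ has no such model.* For $A\subseteq V$, let $T(A)$ be $G[A]$ with $N(D)$ made a clique for each component $D$ of $G-A$. Call $A$ *admissible* if:

- $Z\subseteq A$;
- every component $D$ of $G-A$ has $|N(D)|<\kappa$;
- $G$ has a model of $T(A)$ in which each vertex of $A$ belongs to its own branch set.

The set $V$ is admissible. Choose a minimal admissible set $A$. We claim that $T(A)$ has no $K_{3\kappa}$ model.

Suppose that it has one. Among separations of $T(A)$ relevant to this model and to $Z$, choose $(P,Q)$ of least order $p$. Such separations exist, as $(Z,A)$ is one. If $p\ge\kappa$, Lemma 9 gives a $K_\kappa$ model rooted at $Z$ in $T(A)$, and hence in $G$. This is excluded, so $p<\kappa$.

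Put $S=P\cap Q$. At least $3\kappa-p\ge2p$ branch sets avoid $S$, and all of these lie in $Q\setminus P$. A separation $(P',Q')$ of $T(A)[Q]$ relevant to them and to $S$ gives a relevant separation $(P\cup P',Q')$ of $T(A)$ of the same order. That order is at least $p$. By Lemma 9, $T(A)[Q]$ has a $K_p$ model rooted at $S$.

We show that $P$ is admissible. Let $D$ be a component of $G-P$. If $D$ avoids $A$, then it is a component of $G-A$. If $D$ meets $A$, then each $v\in N(D)$ has a path through $D$ to a first vertex of $A\setminus P=Q\setminus P$. These two vertices are adjacent in $T(A)$, so $v\in S$. In both cases $|N(D)|<\kappa$. This also shows that each edge of $T(P)$ is an edge of $T(A)$ or has both ends in $S$. Use the clique model rooted at $S$, together with singletons for $P\setminus S$, to obtain a model of $T(P)$ in $T(A)$, and hence the required model in $G$. Thus $P$ is admissible and $P\subsetneq A$, a contradiction.

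Take $V_0=A$. Making $Z_0$ a clique raises the order of the largest clique minor by less than $\kappa$, so the root is sparse. □

## 9. Proofs of the main results

### 9.1. The gap

*Proof of Theorem 5, upper bound.* If $h=4$, Theorem A and Lemma 1 give optimal feasible lengths with values in $\{0,1\}$. Deleting the edges of length 1 leaves a balanced graph, so $F^*=F_{\rm TRI}$.

If $h\ge5$, apply Lemma 4 to optimal feasible lengths $\ell$, with $t=h+1$. Following Goemans and Williamson (1995), let $s(v)=\operatorname{sign}\langle\xi,f(v)\rangle$ for a standard Gaussian vector $\xi$. If $\alpha$ is the angle between $f(u)$ and $\sigma_{uv}f(v)$, then
$$\Pr(uv\text{ is violated})=\frac\alpha\pi\le\sin\frac\alpha2=\frac12\|f(u)-\sigma_{uv}f(v)\|. \tag{4}$$
Thus $F^*\le\frac L2F_{\rm TRI}$. For $h\ge5$, we have $L=O(\log(h-3))$. The statement for $k$-almost balanced models follows from (1).

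*Lower bound.* There is nothing to prove for $h=4$. For $h\ge5$, fix an odd-$K_h$ minor in $G$, and flip so that its trees are attractive and its joining edges repulsive.

Let $\Gamma$ be any graph on at most $h$ vertices, with all edges repulsive and of weight 1. Identify its vertices with distinct trees. In $G$, give weight $h^2$ to the tree edges, weight 1 to the joining edges that correspond to $E(\Gamma)$, and weight 0 to all other edges. A configuration either violates a tree edge or is constant on each tree, so $F^*(G)\ge F^*(\Gamma)$. Feasible lengths on $\Gamma$ extend to feasible lengths on $G$ of the same cost: use 0 on the tree edges and 1 on the edges of weight 0. Hence
$$F^*(\Gamma)\le\rho(G)\,F_{\rm TRI}(\Gamma). \tag{5}$$

For $\Gamma=K_5$, we have $F^*=4$, and constant lengths $1/3$ have cost $10/3$. Thus $\rho(G)\ge6/5$.

For large $h$, we use a sparse random graph (cf. Poljak and Tuza, 1994). Take $h$ vertices and include each edge independently with probability $40/h$. For $h\ge20$, a fixed configuration violates at least $9h$ edges in expectation. By the Chernoff bound, it violates at most $4h$ with probability at most $e^{-25h/18}=o(2^{-h})$. Let $g=\lfloor\ln h/(2\ln40)\rfloor$. The expected number of cycles of length at most $g$ is at most $\sum_{j=3}^g40^j/(2j)\le\sqrt h$.

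With probability tending to 1, then, there are at most $21h$ edges, there are at most $h$ such cycles, and every configuration violates more than $4h$ edges. Delete one edge from each short cycle to obtain $\Gamma$. Now $F^*(\Gamma)\ge3h$, while constant lengths $1/(g+1)$ are feasible. By (5),
$$\rho(G)\ge\frac{g+1}{7}\ge\frac{\ln h}{52}$$
for all sufficiently large $h$. Together with $\rho(G)\ge6/5$, this proves the bound for a suitable $c_1$. □

### 9.2. The algorithm

*Proof of Theorem 6.* Solve the polynomial-size LP over MET to obtain an optimum $\mu$. If $F_{\rm TRI}=0$, then zero lengths are feasible, so $G$ is balanced. In this case, return a configuration satisfying all edges.

Otherwise, put $\eta=F_{\rm TRI}/\sum_ew_e$ and $\ell_e=\ell_e(\mu)+\eta$. These lengths are feasible and have cost $2F_{\rm TRI}$. Over positive semidefinite matrices $\Sigma$ with unit diagonal, minimize the convex function
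$$\Lambda(\Sigma)=\max_{uv\in E}\frac{2-2\sigma_{uv}\Sigma_{uv}}{\ell_{uv}^2}.$$
By Lemma 4(a) with $t=h(G)+1$, the minimum is at most $L^2$. The coefficients have polynomial bit length. In the off-diagonal coordinates, the domain is bounded and contains a ball of radius $1/2$ about the identity. The ellipsoid method therefore finds a matrix in the domain with $\Lambda(\Sigma)\le L^2+1$ in polynomial time.

Return the signs of a centered Gaussian vector with covariance $\Sigma$. By (4),
$$\mathbb EF(s)\le\tfrac12\sqrt{L^2+1}\sum_ew_e\ell_e=\sqrt{L^2+1}\,F_{\rm TRI}.$$
Polynomially many bits of precision suffice to match each violation probability to within $\eta$, which adds at most $F_{\rm TRI}$. A global flip of $s$, if needed, gives the value 0 to any chosen root. □

### 9.3. Exact tightness

The proof combines the vectors of Lemma 4 across distance scales. The map $\Phi_1$ below is the embedding of Bourgain (1985). The map $\Phi_2$, and the trade-off between the two, follow the measured descent and gluing methods of Krauthgamer et al. (2005) and Lee (2005).

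*Proof of Theorem 7(i).* The case $h=4$ follows from Theorem 5, so let $h\ge5$. Flip so that the stable configuration is constant. Its satisfied edges are now the attractive edges $E^+$, and its violated edges are the repulsive edges $E^-$. We must show that every $\mu\in\rm MET$ satisfies
$$\sum_{E^+}w_e\mu_e\ge\sum_{E^-}w_e\mu_e. \tag{6}$$
Stability implies that every map $\Phi$ from $V$ to a Euclidean space satisfies
$$\sum_{uv\in E^+}w_{uv}\|\Phi(u)-\Phi(v)\|\ge\gamma\sum_{uv\in E^-}w_{uv}\|\Phi(u)-\Phi(v)\|. \tag{7}$$
For real-valued maps, this follows by integrating over threshold cuts. The general case follows by averaging over Gaussian projections.

*Construction.* Regard $\mu$ as a distance on $V$. Choose a set $X$ with $|X|\le k$ and a configuration $s_0$ satisfying all edges of $G-X$. Since $h\ge5$, the set $X$ is nonempty. Put $J=\lfloor\log_2|X|\rfloor$. For $0\le j\le J$, let $r_j(v)$ be the distance from $v$ to its $2^j$-th nearest element of $X$. Then $|r_j(u)-r_j(v)|\le\mu_{uv}$.

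For each integer $m$, give each attractive edge $e$ length $\mu_e/2^m$ and each repulsive edge length 1. These lengths are feasible. If $\mu_{uv}\ge2^m$, then every $u$–$v$ walk has length at least 1. Lemma 4, with $t=h+1$, therefore gives unit vectors $f_m(v)$ such that
$$\|f_m(u)-f_m(v)\|\le L\mu_{uv}/2^m\qquad(uv\in E^+), \tag{8}$$
$$\langle f_m(u),f_m(v)\rangle\le0\qquad(uv\in E^-,\ \mu_{uv}\ge2^m). \tag{9}$$

Let $\beta_m(r)=\big(\min\{r-2^{m-1},\,2^{m+2}-r\}\big)_+$. This function is 1-Lipschitz, is at most $2^{m+1}$, and is at least $r/2$ for $r\in[2^m,2^{m+1}]$. For each $r$, at most three of the values $\beta_m(r)$ are nonzero.

Let $Y_j$ contain each element of $X$ independently with probability $2^{-j-1}$. Write $\mu(v,Y_j)$ for the distance from $v$ to $Y_j$, taken to be 1 if $Y_j$ is empty. We view this random variable as a vector with the $L^2$ norm. Define $\Phi=\Phi_0\oplus\Phi_1\oplus\Phi_2$, where
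$$\Phi_0(v)=s_0(v)r_0(v),\qquad\Phi_1(v)=\big(\mu(v,Y_j)\big)_j,\qquad\Phi_2(v)=\frac1L\big(\beta_m(r_j(v))f_m(v)\big)_{j,m}.$$
Only finitely many blocks are nonzero.

*Attractive edges.* Let $uv\in E^+$. Either $s_0(u)=s_0(v)$, or one end lies in $X$, where $r_0$ vanishes. Thus $\Phi_0$ changes by at most $\mu_{uv}$, as does each block of $\Phi_1$. By (8), each block of $\Phi_2$ changes by at most $(1+2L)\mu_{uv}/L\le3\mu_{uv}$, and at most six blocks change for each $j$. Therefore
$$\|\Phi(u)-\Phi(v)\|^2\le56(J+1)\mu_{uv}^2. \tag{10}$$

*Repulsive edges.* Let $uv\in E^-$ and $D=\mu_{uv}$. We claim that
$$\|\Phi(u)-\Phi(v)\|^2\ge\frac{D^2}{1536\,L}. \tag{11}$$
Assume $D>0$. Put $a_j=\max\{r_j(u),r_j(v)\}$ for $j\le J$, and $a_{J+1}=\infty$. Either $s_0(u)=-s_0(v)$, or one end lies in $X$. Hence $|\Phi_0(u)-\Phi_0(v)|=r_0(u)+r_0(v)$, which proves (11) if $a_0\ge D/8$. Suppose that $a_0<D/8$, and let $g$ be the number of indices with $a_j\in[D/8,D/4]$.

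For each such index, choose $m$ with $2^m\le a_j<2^{m+1}$. By (9), block $(j,m)$ of $\Phi_2$ changes by at least $\beta_m(a_j)/L\ge D/(16L)$. Thus
$$\|\Phi_2(u)-\Phi_2(v)\|^2\ge\frac{gD^2}{256L^2}. \tag{12}$$

Next put $\bar a_j=\min\{a_j,D/4\}$, and consider $j\le J$ with $\bar a_j<\bar a_{j+1}$. For one end, say $u$, fewer than $2^{j+1}$ elements of $X$ are at distance less than $\bar a_{j+1}$. At least $2^j$ elements are within distance $\bar a_j$ of $v$. These two sets are disjoint. The set $Y_j$ misses the first and meets the second with probability at least $\frac14(1-e^{-1/2})>\frac1{12}$. Block $j$ of $\Phi_1$ therefore contributes at least $(\bar a_{j+1}-\bar a_j)^2/12$ to the squared distance.

Starting from the last index with $a_j<D/8$, the next $g+1$ increments of $\bar a_j$ sum to at least $D/8$. By Cauchy–Schwarz,
$$\|\Phi_1(u)-\Phi_1(v)\|^2\ge\frac{D^2}{768(g+1)}. \tag{13}$$
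If $g\ge L$, then (12) gives (11). Otherwise $g+1\le2L$, and (13) gives (11).

*Combining the bounds.* By (7), (10) and (11), inequality (6) holds whenever $\gamma\ge300\sqrt{L(J+1)}$. For $h\ge5$, this quantity is $O\big(\sqrt{\log(h-3)\log k}\big)$. The final assertion of (i) follows from (1), together with $\log k\le2\log(k-1)$ for $k\ge3$. □

*Proof of Theorem 7(ii).* Since $\gamma<\rho(G)$, there are positive weights with $F^*>\gamma F_{\rm TRI}$. Take a MAP configuration and divide the weights of its violated edges by $\gamma$. It becomes $\gamma$-stable, and the new minimum frustration is $F^*/\gamma$. No weight has increased, so the new LP bound is at most $F_{\rm TRI}<F^*/\gamma$. Hence LP+TRI is not tight. □
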